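\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\newcommand{\eps}{\epsilon}
\newcommand{\pmax}{p_{\max}}
\newcommand{\Coin}{\mathbf{Coin}}
\newcommand{\Est}{\mathbf{Est}}
\newcommand{\hd}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{Quantum entropy estimation by Grover runs of random length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wu bounded the quantum query complexity of estimating the $\alpha$-R\'enyi entropy of a distribution on $n$ symbols within error $\eps$, for every $0\le\alpha\le\infty$. We give a short proof of their main theorem. When Grover's algorithm runs for a geometrically distributed time, its acceptance probability is a simple rational function of the marked mass. Shannon entropy and all power sums are exact integrals of powers of this function, so one non-adaptive algorithm handles Shannon entropy and every non-integer order. It uses no polynomial approximation, singular value transformation, annealing, or preliminary estimate of the answer. Short separate arguments cover integer orders, min-entropy and Hartley entropy. The only quantum black boxes are amplitude estimation and, for integer orders, Belovs's $k$-distinctness algorithm.

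We recover or improve every bound in the theorem, except when $\alpha<1/4$ and $\eps<n^{-(1-\alpha)/(1-4\alpha)}$. In that range the stated bound is false, and the bound we prove is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

\hd{Motivations.}
Let $p$ be a distribution on $[n]$, and write $P_\alpha:=\sum_{i:\,p_i>0}p_i^\alpha$ and $\pmax:=\max_i p_i$. The R\'enyi entropies of $p$ are
\begin{align}
H_\alpha(p):=\frac{\log P_\alpha}{1-\alpha}\quad(\alpha\ne1,\infty),\qquad
H_1(p):=-\sum_i p_i\log p_i,\qquad
H_\infty(p):=-\log\pmax .
\end{align}
The orders $0$, $1$ and $\infty$ give the Hartley entropy, the Shannon entropy and the min-entropy. Classically, constant accuracy takes $\Theta(n/\log n)$ samples for $\alpha=1$ \cite{VV} and $\Theta(n^{1-1/\alpha})$ samples for integer $\alpha\ge2$ \cite{AOST}. Li and Wu \cite[Theorem 1.1]{LW} gave quantum upper bounds for all orders. Their proof analyzes the whole output distribution of quantum counting for each target function. It then combines variance bounds, quantum Monte Carlo estimation \cite{MonMC} and a cooling schedule in $\alpha$.

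Later work improved the bounds using quantum singular value transformation (QSVT), beginning with Gily\'en and Li \cite{GL}. Wang, Zhang and Li \cite{WZL} added annealing and variable-time amplitude estimation. Shin and Jeong \cite{SJ} reached $\tilde O(\sqrt n/\eps)$ for Shannon entropy by separating the probabilities into levels according to size, and Chen, Gao, Li, Wang and Wang \cite{CGLWW} turned this into a general framework.

The work closest to ours is that of Xiong, Gao, Wang and Li \cite{XGWL}; see also \cite{GXL}. They obtain $\tilde O(n^{1/(2\alpha)}/\eps^{\max\{1,1/(2\alpha)\}})$ for $0<\alpha<1$ and $\tilde O(n^{\max\{1/2,1-1/\alpha\}}/\eps)$ for $\alpha>1$. Their proof uses non-destructive singular value discrimination, an approximating polynomial for each level, QSVT, and a binary search for the magnitude of $P_\alpha$. For integer orders, Xiong \cite{Xiong} gives an algorithm based on a recursive construction of collision states.

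\hd{Main question.}
\emph{How little of this machinery does the theorem of Li and Wu need?}

\hd{Distributions as oracles.}
We use the model of \cite{BHH,LW}. The input is a function $O_p\colon[S]\to[n]$ with $p_i=|O_p^{-1}(i)|/S$. A query applies $|s\rangle|y\rangle\mapsto|s\rangle|y\pm O_p(s)\bmod(n+1)\rangle$, possibly with a control. Query bounds must not depend on $S$.

Let $Q_k(N)$ be the bounded-error quantum query complexity of \emph{$k$-distinctness}: given a string over $[n]$ of length at most $N$, decide whether some symbol occurs at least $k$ times.

\hd{Our results.}
We prove the following form of \cite[Theorem 1.1]{LW}.

\begin{theorem}\label{thm:main}
Fix $\alpha\in[0,\infty]$. For $n\ge2$ and $0<\eps\le1$, the following numbers of quantum queries suffice to estimate $H_\alpha(p)$ within $\eps$ with probability at least $2/3$.
\begin{itemize}
\item For $\alpha=0$, if every nonzero $p_i$ is at least $1/n$: $\tilde O(\sqrt n/\eps)$ (Theorem~\ref{thm:zero}).
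\item For $0<\alpha<1$: $\tilde O(n^{1/(2\alpha)}/\eps^{\max\{1,1/(2\alpha)\}})$ (Theorem~\ref{thm:small}).
\item For $\alpha=1$: $\tilde O(\sqrt n/\eps)$ (Theorem~\ref{thm:shannon}).
\item For integer $\alpha\ge2$: $\tilde O(n^{\nu(1-1/\alpha)}/\eps^2)$, where $\nu=1-\frac{2^{\alpha-2}}{2^\alpha-1}<\frac34$ (Theorem~\ref{thm:integer}).
\item For non-integer $\alpha>1$: $\tilde O(n^{1-1/(2\alpha)}/\eps)$ (Theorem~\ref{thm:large}).
\item For $\alpha=\infty$: $\tilde O(Q_k(kn))$, where $k=\lceil16\eps^{-2}\log n\rceil$ (Theorem~\ref{thm:min}).
\end{itemize}
\end{theorem}

The promise for $\alpha=0$ is the one made in \cite{LW}. For $\alpha=\infty$, Li and Wu leave the string length implicit; their algorithm uses strings of expected length up to $16\eps^{-2}n\log n$, which matches our $kn$. Table~\ref{tab:bounds} compares the two statements.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
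\begin{tabular}{|c|c|c|}
\hline
$\alpha$ & stated in \cite{LW} & proved here\\ \hline\hline
$\alpha=0$ & $\sqrt n/\eps^{3/2}$ & $\sqrt n/\eps$\\ \hline
$0<\alpha<1/2$ & $n^{1/\alpha-1/2}/\eps^2$ & $(n/\eps)^{1/(2\alpha)}$\\ \hline
$1/2\le\alpha\le1$ & $n^{1/\alpha-1/2}/\eps^2$ & $n^{1/(2\alpha)}/\eps$\\ \hline
$\alpha>1$, $\alpha\notin\N$ & $n^{1-1/(2\alpha)}/\eps^2$ & $n^{1-1/(2\alpha)}/\eps$\\ \hline
$\alpha>1$, $\alpha\in\N$ & $n^{\nu(1-1/\alpha)}/\eps^2$ & the same\\ \hline
$\alpha=\infty$ & $Q_k(kn)$ & the same\\ \hline
\end{tabular}
\caption{Query upper bounds, with logarithmic factors omitted.}
\label{tab:bounds}
\end{table}

Only the second row needs comment. There the ratio of our bound to theirs is $(n^{\alpha-1}\eps^{4\alpha-1})^{1/(2\alpha)}$, which is at most $1$ unless
\begin{align}\label{eq:range}
\alpha<1/4\qquad\text{and}\qquad\eps<n^{-(1-\alpha)/(1-4\alpha)}.
\end{align}
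In particular, it is at most $1$ whenever $\eps\ge1/n$. The $\eps$-dependence stated in \cite{LW} for $\alpha<1/2$ was already questioned in \cite{WZL}, and in the range \eqref{eq:range} it is incorrect.

\begin{theorem}\label{thm:lower}
Fix $0<\alpha\le1/2$, and let $\eps$ be less than a suitable positive constant. Estimating $H_\alpha(p)$ within $\eps$ with probability at least $2/3$ requires
\begin{itemize}
\item[(a)] $\Omega(\eps^{-1/(2\alpha)})$ queries, even for $n=2$;
\item[(b)] $\tilde\Omega((n/\eps)^{1/(2\alpha)})$ queries in general.
\end{itemize}
\end{theorem}

Part (a) refutes the stated bound for $\alpha<1/4$. Part (b) is a lower bound of \cite{XGWL}, transferred to our oracle. It shows that, up to logarithmic factors, Theorem~\ref{thm:main} contains the theorem of Li and Wu wherever that theorem is true. Neither part is used to prove Theorem~\ref{thm:main}. We do not revisit the separate results of \cite{LW} on lower bounds and KL divergence.

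The contribution of this paper is the proof. The bounds for $0<\alpha\le1$ were obtained in \cite{SJ,XGWL,GXL}, and for non-integer $\alpha>1$ the bound of \cite{XGWL} is better than ours.

\hd{Techniques.}
A Grover run of geometric length about $\sqrt t$, with symbol $i$ marked, accepts with probability $g(tp_i)$, where
\begin{align}\label{eq:g}
g(x):=\frac{x}{2(1+x)}.
\end{align}
This depends only on the product $tp_i$. Hence integrating a sufficiently high power of it against $t^{-\alpha-1}$ gives exactly a constant times $p_i^\alpha$, and an extra factor $\log t$ gives $-p_i\log p_i$ when $\alpha=1$. We cut the integral into dyadic pieces and spend the same number of queries on each. The algorithm chooses $t$ itself, so it never has to estimate an individual $p_i$ or sort the $p_i$ into levels. We also round very small amplitude estimates to zero, which removes the need to know the magnitude of $P_\alpha$ beforehand.

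The ingredients have precedents. Grover runs of random length go back to \cite{BBHT}, and viewing such runs as coins is familiar from \cite{RF}. Resolvent integrals for fractional powers are classical \cite{Bal}. Estimating one scale at a time is the strategy of \cite{MonMC,SJ,CGLWW}. Choosing the symbol uniformly appears in \cite{XGWL,GXL}, and rounding to zero appears in \cite[Corollary 2.2]{CGLWW}. To our knowledge, the use of the exact formula \eqref{eq:g} for entropy estimation is new.

For integer orders we follow the collision-counting plan of \cite{AOST,MonF,LW}. We prove the counting and variance statements that \cite{LW} imports from \cite{MonF}, and use one loop in place of two phases. For min-entropy we keep the reduction to $k$-distinctness from \cite{LW}, but read the answer off the time of the first collision, without Poissonization or quantum counting. For Hartley entropy we use the random-subset method for counting distinct elements \cite{BJKST}; a different quantum hashing algorithm for that problem appears in \cite{MonF}.

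\hd{Open questions.}
Can the bound for integer orders be proved as briefly without a $k$-distinctness algorithm? Can exact formulas such as \eqref{eq:g} improve the exponent $1-1/\alpha$ of \cite{XGWL} for non-integer $\alpha>2$?

\hd{Notations.}
Logarithms are natural unless a base is shown. Implicit constants may depend on $\alpha$, and $\tilde O,\tilde\Omega$ suppress powers of $\log(n/\eps)$. For $1<\alpha<\infty$ we use the elementary bounds
\begin{align}\label{eq:norms}
\pmax\le P_\alpha^{1/\alpha},\qquad P_\alpha^{-1/\alpha}\le n^{1-1/\alpha},
\end{align}
the second of which follows from convexity of $x^\alpha$.

\section{Master algorithm}\label{sec:master}

A \emph{coin} of \emph{cost} $c$ and \emph{bias} $a$ is an algorithm that makes at most $c$ queries, and outputs $1$ with probability $a$ and $0$ otherwise. By deferring measurements, we may regard a coin as a unitary followed by the measurement of one qubit. Amplitude estimation therefore applies to it.

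\begin{fact}[{\cite[Theorem 12]{BHMT}}]\label{fac:ae}
For every integer $M\ge1$, $O(M)$ uses of a coin of bias $a$ and of its inverse give a number $\hat a$ such that $|\hat a-a|\le2\pi\sqrt a/M+\pi^2/M^2$ with probability at least $8/\pi^2$.
\end{fact}

The median of $O(\log(1/\delta))$ runs satisfies the same bound with probability at least $1-\delta$. We need two subroutines. The first realizes the function $g$ in \eqref{eq:g}.

\begin{lemma}\label{lem:coin}
For $A\subseteq[n]$, $t>0$ and $0<\eta\le1/2$, there is a coin $\Coin(A,t,\eta)$ of cost $O(\sqrt{1+t}\,\log(1/\eta))$ whose bias lies between $g(tp(A))-\eta$ and $g(tp(A))$.
\end{lemma}

\begin{proof}
Write $p(A)=\sin^2\theta$, and let $\psi$ be the uniform superposition over $[S]$. The Grover iterate for the marked set $O_p^{-1}(A)$ costs two queries and rotates $\psi$ by $2\theta$. After $h$ iterations, the test ``is the state marked?'' accepts with probability $\sin^2((2h+1)\theta)$. The test ``is the state orthogonal to $\psi$?'' accepts with probability $\sin^2(2h\theta)$. So for every $k\in\Z$ there is a coin of cost $|k|$ and bias $\sin^2(k\theta)$.

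Choose $r\in(0,1)$ with $4r/(1-r)^2=t$. Draw $K\in\Z$ with $\Pr[K=k]=\frac{1-r}{1+r}\,r^{|k|}$, and toss the coin for $K$. Summing two geometric series gives
\begin{align}
\E[\cos2K\theta]=\frac{1-r}{1+r}\cdot\frac{1-r^2}{1-2r\cos2\theta+r^2}
=\frac{(1-r)^2}{(1-r)^2+4r\sin^2\theta}=\frac1{1+tp(A)}.
\end{align}
Hence $\E[\sin^2K\theta]=g(tp(A))$.

To bound the cost, output $0$ without querying when $|K|>L:=\lceil\sqrt{1+t}\,\log(1/\eta)\rceil$. Since $1-r=(1+r)/\sqrt{1+t}$, this event has probability $2r^{L+1}/(1+r)\le r^L\le e^{-(1-r)L}\le\eta$.
\end{proof}

The second subroutine removes the term $\pi^2/M^2$ from Fact~\ref{fac:ae}.

\begin{lemma}\label{lem:est}
Let $T\ge1$ and $0<\delta\le1/2$. Given a coin of known cost $c\ge1$ and unknown bias $a$, a procedure $\Est(T,\delta)$ makes $O(T\log(1/\delta))$ queries and, with probability at least $1-\delta$, returns $a$ up to an error of $O(\min\{1,c/T\}\sqrt a)$.
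\end{lemma}

\begin{proof}
If $T<c$, return $0$; the error is $a\le\sqrt a$. Otherwise put $M=\lceil T/c\rceil$ and $\gamma=\pi/M$, and let $\hat a$ be the median estimate from Fact~\ref{fac:ae}. Return $\hat a$ if $\hat a>4\gamma^2$, and $0$ if not.

Suppose $|\hat a-a|\le2\gamma\sqrt a+\gamma^2$. If $\sqrt a\le\gamma$, then $\hat a\le4\gamma^2$, so the error is $a\le\gamma\sqrt a$. If $\sqrt a>\gamma$, the error is at most $2\gamma\sqrt a+5\gamma^2\le7\gamma\sqrt a$.
\end{proof}

Now fix $0<\alpha<\infty$, and put $m:=\lceil2\alpha\rceil$ and $\beta:=\min\{1,2\alpha\}$. Let the weight $w(t)$ be either $t^{-\alpha-1}$ or $t^{-\alpha-1}\log t$. Algorithm~\ref{alg:master} estimates
\begin{align}
V:=\int_0^\infty F(t)\,w(t)\,dt,\qquad\text{where}\quad F(t):=\sum_{i=1}^n g(tp_i)^m .
\end{align}

\begin{algorithm}[ht]
Set $J=\lceil\alpha^{-1}\log_2(n^{1+\alpha}T)\rceil$ and $\eta=2^{-2\alpha J}$\;
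\For{$j=-J,\ldots,J-1$}{
Set $I_j=[2^j,2^{j+1}]$ and $W_j=\int_{I_j}w(t)\,dt$\;
Define the coin $\mathcal A_j$: draw $t\in I_j$ with density $w(t)/W_j$ and $i\in[n]$ uniformly, toss $\Coin(\{i\},t,\eta)$ independently $m$ times, and output $1$ if every toss gives $1$\;
Apply $\Est(T,1/(6J))$ to $\mathcal A_j$, and call the result $\tilde a_j$\;
}
Output $\tilde V=n\sum_jW_j\tilde a_j$\;
\caption{Estimate $V$ with budget $T\ge1$ per scale.}
\label{alg:master}
\end{algorithm}

The weight has constant sign on each $I_j$, so $w/W_j$ is a density. The real number $t$ only serves to select among finitely many run lengths, so $\mathcal A_j$ is a finite circuit.

\begin{theorem}\label{thm:master}
Algorithm~\ref{alg:master} makes $O(T\log^2(nT))$ queries. With probability at least $2/3$,
\begin{align}
|\tilde V-V|=O\big(\Delta\log^3(nT)\big),\qquad\text{where}\quad\Delta:=\frac{\sqrt{nP_{2\alpha-\beta}}}{T^\beta}.
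\end{align}
\end{theorem}

\begin{proof}
Since $J=O(\log(nT))$, the query count follows from Lemma~\ref{lem:est}. With probability at least $2/3$ all $2J$ calls to $\Est$ succeed, and we assume that they do. Let $a_j$ be the bias of $\mathcal A_j$, and note that $|W_j|=O(J2^{-\alpha j})$.

Because $g(x)\le\min\{1,x\}$ and $m\ge2\alpha$, we have $F(t)\le t^sP_s$ for all $0\le s\le2\alpha$. Take $s=2\alpha-\beta$ when $t\ge1$. When $t<1$, take $s=2\alpha$ and use $P_{2\alpha}\le P_{2\alpha-\beta}$. In both cases,
\begin{align}\label{eq:key}
\max\{1,t\}^\beta F(t)\le t^{2\alpha}P_{2\alpha-\beta}.
\end{align}

\textbf{First}, we bound the estimation error. Fix $j$ and put $u=2^{j+1}$. The coin $\mathcal A_j$ has cost $c=O(J\max\{1,u\}^{1/2})$. Its bias satisfies $a_j\le F(u)/n$, since $F$ is increasing. Lemma~\ref{lem:est}, the inequality $\min\{1,c/T\}\le(c/T)^\beta$ and \eqref{eq:key} give
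\begin{align}
n|W_j|\,|\tilde a_j-a_j|
=O\Big(\frac{J^2}{T^\beta}\,u^{-\alpha}\sqrt{n\max\{1,u\}^\beta F(u)}\Big)=O(J^2\Delta).
\end{align}
The sum over $j$ is $O(J^3\Delta)$.

\textbf{Second}, we bound the effect of the cutoffs. By Lemma~\ref{lem:coin}, $nW_ja_j$ differs from $\int_{I_j}Fw$ by at most $nm\eta|W_j|$. These differences sum to $O(nJ2^{-\alpha J})$. Since $F(t)\le n\min\{1,t^{2\alpha}\}$, the integral of $F|w|$ outside $[2^{-J},2^J]$ is also $O(nJ2^{-\alpha J})$. Finally, $P_{2\alpha-\beta}\ge\pmax^{2\alpha}\ge n^{-2\alpha}$, so the choice of $J$ gives $n2^{-\alpha J}\le n^{-\alpha}/T\le\Delta$. The cutoffs therefore contribute $O(J\Delta)$.
\end{proof}

\section{Shannon entropy estimation}

\begin{theorem}\label{thm:shannon}
$\tilde O(\sqrt n/\eps)$ queries suffice to estimate $H_1(p)$ within $\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Take $\alpha=1$, so that $m=2$, and $w(t)=t^{-2}\log t$. For $p_i>0$, the substitution $x=tp_i$ gives
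\begin{align}
4\int_0^\infty g(tp_i)^2\,\frac{\log t}{t^2}\,dt=p_i\int_0^\infty\frac{\log x-\log p_i}{(1+x)^2}\,dx=-p_i\log p_i .
\end{align}
Here the integral of $\log x/(1+x)^2$ vanishes, because $x\mapsto1/x$ changes its sign. Thus $H_1(p)=4V$. In Theorem~\ref{thm:master} we have $\beta=1$ and $\Delta=\sqrt n/T$, so some $T=\tilde O(\sqrt n/\eps)$ suffices.
\end{proof}

\section{Non-integer R\'enyi entropy estimation}

Take $w(t)=t^{-\alpha-1}$. The same substitution gives
\begin{align}
V=\kappa P_\alpha,\qquad\text{where}\quad\kappa:=\int_0^\infty g(x)^mx^{-\alpha-1}\,dx.
\end{align}
The constant $\kappa$ depends only on $\alpha$, and is positive and finite because $0<\alpha<m$. To estimate $H_\alpha(p)$ within $\eps$, it is enough to estimate $P_\alpha$ with relative error a small constant times $\eps$. By Theorem~\ref{thm:master}, $\tilde V/\kappa$ has relative error $O(\log^3(nT)\,\Delta/P_\alpha)$. So we only need to bound $\Delta/P_\alpha$.

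\subsection{Case 1: $\alpha>1$}

\begin{theorem}\label{thm:large}
For $1<\alpha<\infty$, $\tilde O(n^{1-1/(2\alpha)}/\eps)$ queries suffice to estimate $H_\alpha(p)$ within $\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Here $\beta=1$. By \eqref{eq:norms},
\begin{align}
P_{2\alpha-1}\le\pmax^{\alpha-1}P_\alpha\le P_\alpha^{2-1/\alpha}\le n^{1-1/\alpha}P_\alpha^2 .
\end{align}
Hence $\Delta/P_\alpha\le n^{1-1/(2\alpha)}/T$, and some $T=\tilde O(n^{1-1/(2\alpha)}/\eps)$ suffices.
\end{proof}

\subsection{Case 2: $0<\alpha<1$}

\begin{theorem}\label{thm:small}
For $0<\alpha<1$, $\tilde O(n^{1/(2\alpha)}/\eps^{\max\{1,1/(2\alpha)\}})$ queries suffice to estimate $H_\alpha(p)$ within $\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Now $P_\alpha\ge1$. If $\alpha\le1/2$, then $\beta=2\alpha$ and $P_0\le n$. Hence $\Delta/P_\alpha\le n/T^{2\alpha}$, and some $T=\tilde O((n/\eps)^{1/(2\alpha)})$ suffices.

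If $\alpha>1/2$, then $\beta=1$. Concavity of $x^{2-1/\alpha}$, applied to the numbers $p_i^\alpha$, gives
\begin{align}
P_{2\alpha-1}\le n^{1/\alpha-1}P_\alpha^{2-1/\alpha}\le n^{1/\alpha-1}P_\alpha^2 .
\end{align}
Hence $\Delta/P_\alpha\le n^{1/(2\alpha)}/T$, and some $T=\tilde O(n^{1/(2\alpha)}/\eps)$ suffices.
\end{proof}

\section{Integer R\'enyi entropy estimation}

A \emph{sample string} of length $\ell$ is $x=(O_p(s_1),\ldots,O_p(s_\ell))$, where the $s_j\in[S]$ are independent and uniform. Choosing the $s_j$ costs no queries, and a query to any known subsequence of $x$ is one query to $O_p$. A \emph{$k$-collision} is a set of $k$ positions holding the same symbol. As in \cite{LW}, the exponent $\nu$ comes from the following algorithm.

\begin{fact}[\cite{Belovs}]\label{fac:belovs}
For fixed $k\ge2$, $Q_k(N)=O\big(N^{1-2^{k-2}/(2^k-1)}\big)$, uniformly in the alphabet size.
\end{fact}

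\begin{lemma}\label{lem:count}
The number $C$ of $k$-collisions in a string of length $\ell\ge2$ can be computed with $O((1+C)\log\ell)$ error-free $k$-distinctness tests on subsequences, and at most $C$ further queries.
\end{lemma}

\begin{proof}
By binary search, find the shortest prefix containing a $k$-collision. Read its last symbol and delete that position. Repeat until no $k$-collision remains. A symbol of multiplicity $f\ge k$ is deleted exactly $f-k+1$ times, and no other symbol is deleted. So we learn every multiplicity $f\ge k$, and hence $C=\sum\binom fk$. There are at most $C$ deletions, since $f-k+1\le\binom fk$.
\end{proof}

\begin{algorithm}[ht]
Set $R=\lceil B/\eps^2\rceil$ for a large constant $B=B(\alpha)$\;
\For{$\ell=\alpha,2\alpha,4\alpha,\ldots$}{
Draw $R$ sample strings of length $\ell$, and compute their average number $\bar C_\ell$ of $\alpha$-collisions by Lemma~\ref{lem:count}\;
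If $\bar C_\ell\ge1$, output $\frac1{1-\alpha}\log\big(\bar C_\ell/\binom\ell\alpha\big)$ and stop\;
}
\caption{Estimate $H_\alpha(p)$ for integer $\alpha\ge2$.}
\label{alg:integer}
\end{algorithm}

\begin{theorem}\label{thm:integer}
Let $\alpha\ge2$ be an integer and $\nu=1-2^{\alpha-2}/(2^\alpha-1)$. Algorithm~\ref{alg:integer} can be run with $\tilde O(n^{\nu(1-1/\alpha)}/\eps^2)$ queries so that it estimates $H_\alpha(p)$ within $\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Assume for now that the tests make no errors. The number $C_\ell$ of $\alpha$-collisions in one sample string has mean $\mu_\ell=\binom\ell\alpha P_\alpha$. We have $\mu_\alpha\le1$, and doubling $\ell$ multiplies $\mu_\ell$ by a factor between $2$ and $(\alpha+1)^\alpha$. Let $\ell^*$ be the first length in the loop with $\mu_{\ell^*}\ge2$. Then the means $\mu_\ell$ over the loop lengths $\ell\le\ell^*$ sum to $O(1)$. Since $\binom\ell\alpha\ge(\ell/\alpha)^\alpha$, we also have $\ell^*=O(P_\alpha^{-1/\alpha})$. By \eqref{eq:norms},
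\begin{align}
\ell^*\pmax=O(1),\qquad\ell^*=O(n^{1-1/\alpha}).
\end{align}

Disjoint sets of positions are collisions independently. A given $\alpha$-set $U$ meets at most $\binom\alpha j\ell^j$ $\alpha$-sets $U'$ with $|U'\setminus U|=j$. For each of these, $U$ and $U'$ are both collisions with probability $P_{\alpha+j}\le P_\alpha\pmax^j$. Therefore
\begin{align}
\var[C_\ell]\le\mu_\ell(1+\ell\pmax)^\alpha=O(\mu_\ell)\qquad\text{for }\ell\le\ell^*.
\end{align}
For large $B$, Chebyshev's inequality and a union bound show that, with probability at least $0.9$, $|\bar C_\ell-\mu_\ell|\le\eps/2$ for all loop lengths $\ell\le\ell^*$. On this event the loop stops by $\ell^*$. When it stops, $\bar C_\ell\ge1$, so $|\mu_\ell/\bar C_\ell-1|\le\eps/2$ and the output is within $\eps$ of $H_\alpha(p)$.

On the same event every computed $\bar C_\ell$ is $O(1)$. So the algorithm makes $O(R\log^2n)$ tests and further queries, on strings of length $O(n^{1-1/\alpha})$. Abort if either bound is exceeded. Implement each test by Fact~\ref{fac:belovs} with a majority vote over $O(\log(n/\eps))$ runs, so that all tests are correct with probability at least $0.9$. The total cost is $\tilde O(Rn^{\nu(1-1/\alpha)})$.
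\end{proof}

\section{Min-entropy estimation}

A string of length $kn$ over $[n]$ always contains a $k$-collision. For large $k$, the first one in a sample string appears after about $k/\pmax$ positions.

\begin{algorithm}[ht]
Set $k=\lceil16\eps^{-2}\log n\rceil$, and draw a sample string of length $kn$\;
By binary search, find the length $\tau$ of the shortest prefix containing a $k$-collision\;
Output $\log(\tau/k)$\;
\caption{Estimate $H_\infty(p)$.}
\label{alg:min}
\end{algorithm}

\begin{theorem}\label{thm:min}
Algorithm~\ref{alg:min} uses $\tilde O(Q_k(kn))$ queries and estimates $H_\infty(p)$ within $\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
The search makes $O(\log(kn))$ tests. With majority votes, it finds $\tau$ with probability at least $0.9$ at the stated cost.

For the analysis, extend the string to an infinite sequence of independent samples. A binomial variable $X$ of mean $\mu$ satisfies $\E[e^{\lambda X}]\le\exp(\mu(e^\lambda-1))$. Markov's inequality with $\lambda=\pm\eps$ gives
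\begin{align}
\Pr[X\ge k]&\le e^{-k(e^{-\eps}-1+\eps)}\le e^{-k\eps^2/3}&&\text{if }\mu\le ke^{-\eps},\label{eq:early}\\
\Pr[X\le k]&\le e^{-k(e^{\eps}-1-\eps)}\le e^{-k\eps^2/3}&&\text{if }\mu\ge ke^{\eps}.\label{eq:late}
\end{align}
If $\tau<ke^{-\eps}/\pmax$, some symbol occurs at least $k$ times among the first $\lfloor ke^{-\eps}/\pmax\rfloor$ samples. We bound this by \eqref{eq:early} for each of the $n$ symbols. If $\tau>ke^\eps/\pmax$, a fixed most likely symbol occurs at most $k$ times among the first $\lfloor ke^\eps/\pmax\rfloor+1$ samples. We bound this by \eqref{eq:late}. Hence
\begin{align}
\Pr\big[\,|\log(\tau/k)-H_\infty(p)|>\eps\,\big]\le(n+1)\,n^{-16/3}<0.1,
\end{align}
and the algorithm succeeds with probability at least $0.8$.
\end{proof}

\section{0-R\'enyi entropy estimation}

Assume that every nonzero $p_i$ is at least $1/n$. The support size $P_0$ determines how often a random set misses the support, and Lemma~\ref{lem:coin} detects a miss.

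\begin{algorithm}[ht]
Set $\delta=\eps/100$\;
\For{$j=0,\ldots,\lceil\log_2n\rceil$}{
Define the coin $\mathcal B_j$: put each symbol in $A$ independently with probability $1-\exp(-2^{-j})$, toss $\Coin(A,n,1/8)$ independently $\lceil8\log(1/\delta)\rceil$ times, and output $1$ if every toss gives $0$\;
Estimate the bias of $\mathcal B_j$ within $\delta$ by Fact~\ref{fac:ae}, and call the result $u_j$\;
}
Output $\log\big(2^j\log(1/u_j)\big)$ for the least $j$ with $u_j\ge1/3$\;
\caption{Estimate $H_0(p)$.}
\label{alg:zero}
\end{algorithm}

\begin{theorem}\label{thm:zero}
Under this promise, Algorithm~\ref{alg:zero} uses $\tilde O(\sqrt n/\eps)$ queries and estimates $H_0(p)$ within $\eps$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Each $\mathcal B_j$ has cost $\tilde O(\sqrt n)$. Taking $M=O(1/\delta)$ and using medians, we make all the estimates accurate with probability at least $2/3$ at the stated cost. Assume that they are accurate.

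The set $A$ misses the support with probability $e^{-x_j}$, where $x_j:=P_0/2^j$. In that case every toss gives $0$. Otherwise $p(A)\ge1/n$, so each toss has bias at least $g(1)-1/8=1/8$, and all give $0$ with probability at most $\delta$. Thus $|u_j-e^{-x_j}|\le2\delta$ for every $j$.

Since $e^{-1}-2\delta>1/3$, we have $u_j>1/3$ whenever $x_j\le1$. So the least $j$ with $u_j\ge1/3$ exists. It satisfies $x_j\ge1/2$, because either $j=0$ or $x_{j-1}>1$. Both $u_j$ and $e^{-x_j}$ exceed $0.3$, so
\begin{align}
|\log(1/u_j)-x_j|\le7\delta\le14\delta x_j .
\end{align}
Hence $2^j\log(1/u_j)$ estimates $P_0$ with relative error at most $14\delta$. Its logarithm is within $28\delta<\eps$ of $H_0(p)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The last proof uses only the lower bound $1/n$ on nonzero probabilities, so it works over any finite alphabet. As $P_0\le n$, it also estimates the support size within $\eps n$, which is the form given in \cite[Theorem 8.2]{LW}.
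\end{remark}

\section{Quantum lower bounds}

We finish by showing that the correction in the range \eqref{eq:range} is necessary. Part (a) of Theorem~\ref{thm:lower} is a two-symbol analogue of \cite[Theorem 9]{WZL}. Part (b) combines the next result with the standard purification of a random oracle \cite{Zhandry}.

\begin{fact}[{\cite[Theorem 2]{XGWL}}]\label{fac:lower}
Fix $0<\alpha\le1/2$, and let $0<\eps<1/16$. Suppose $p$ is given by a unitary $U$ with $U|0\rangle=\sum_i\sqrt{p_i}\,|\varphi_i\rangle|i\rangle$, where the $|\varphi_i\rangle$ are arbitrary unit vectors. Estimating $H_\alpha(p)$ within $\eps$ with probability at least $2/3$ requires $\tilde\Omega((n/\eps)^{1/(2\alpha)})$ uses of $U$, $U^{-1}$ and their controlled versions.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) If $O_p$ is constantly $1$, then $H_\alpha(p)=0$. If instead exactly one of its $S\ge2$ entries is $2$, then $P_\alpha\ge1-1/S+S^{-\alpha}$, so $H_\alpha(p)=\Omega(S^{-\alpha})$. This exceeds $2\eps$ for some $S=\Theta(\eps^{-1/\alpha})$. Telling the two cases apart is unstructured search, which requires $\Omega(\sqrt S)$ queries \cite{BBBV}.

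(b) Take a $T$-query estimator in our model, and raise its success probability to $0.9$ at a constant-factor cost. Given $U$, set up $S$ extra registers in the state $|0\rangle$. Answer a query at $s$ by applying $U$ to register $s$, adding its symbol to (or subtracting it from) the answer register, and applying $U^{-1}$. With swaps controlled on $s$, this takes one use each of $U$ and $U^{-1}$.

Conjugating by $U^{\otimes S}$ turns this into the experiment in which every extra register starts in $U|0\rangle$ and queries only read the symbols. So the output is distributed as if the oracle were a string of $S$ independent samples from $p$. Since $H_\alpha$ is uniformly continuous on the simplex, we can choose $S=S(n,\eps,\alpha)$ so that the empirical distribution of this string has entropy within $\eps$ of $H_\alpha(p)$ with probability at least $0.9$. We have thus estimated $H_\alpha(p)$ within $2\eps$, with probability at least $0.8$, by $O(T)$ uses of $U^{\pm1}$. Fact~\ref{fac:lower} now gives the bound.
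\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AOST} J.~Acharya, A.~Orlitsky, A.~T. Suresh, and H.~Tyagi, \emph{Estimating R\'enyi entropy of discrete distributions}, IEEE Trans. Inf. Theory 63 (2017).
\bibitem{Bal} A.~V. Balakrishnan, \emph{Fractional powers of closed operators and the semigroups generated by them}, Pacific J. Math. 10 (1960).
\bibitem{BJKST} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, D.~Sivakumar, and L.~Trevisan, \emph{Counting distinct elements in a data stream}, RANDOM 2002.
\bibitem{Belovs} A.~Belovs, \emph{Learning-graph-based quantum algorithm for $k$-distinctness}, FOCS 2012.
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, \emph{Strengths and weaknesses of quantum computing}, SIAM J. Comput. 26 (1997).
\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp, \emph{Tight bounds on quantum searching}, Fortschr. Phys. 46 (1998).
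\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp, \emph{Quantum amplitude amplification and estimation}, Contemp. Math. 305 (2002).
\bibitem{BHH} S.~Bravyi, A.~W. Harrow, and A.~Hassidim, \emph{Quantum algorithms for testing properties of distributions}, IEEE Trans. Inf. Theory 57 (2011).
\bibitem{CGLWW} K.~Chen, M.~Gao, T.~Li, Q.~Wang, and X.~Wang, \emph{Quantum multi-level estimation of functionals of discrete distributions}, ICALP 2026, arXiv:2605.03685.
\bibitem{GXL} C.~Gao, Z.~Xiong, and L.~Li, \emph{Quantum Tsallis entropy estimation: near-optimal bounds and high-precision improvements}, arXiv:2610.22983.
\bibitem{GL} A.~Gily\'en and T.~Li, \emph{Distributional property testing in a quantum world}, ITCS 2020, arXiv:1902.00814.
\bibitem{LW} T.~Li and X.~Wu, \emph{Quantum query complexity of entropy estimation}, arXiv:1710.06025 (2017). Theorem numbers refer to this version.
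\bibitem{MonMC} A.~Montanaro, \emph{Quantum speedup of Monte Carlo methods}, Proc. R. Soc. A 471 (2015).
\bibitem{MonF} A.~Montanaro, \emph{The quantum complexity of approximating the frequency moments}, arXiv:1505.00113.
\bibitem{RF} P.~Rall and B.~Fuller, \emph{Amplitude estimation from quantum signal processing}, arXiv:2207.08628.
\bibitem{SJ} M.~Shin and K.~Jeong, \emph{Near optimal quantum algorithm for estimating Shannon entropy}, arXiv:2509.07452.
\bibitem{VV} G.~Valiant and P.~Valiant, \emph{Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs}, STOC 2011.
\bibitem{WZL} X.~Wang, S.~Zhang, and T.~Li, \emph{A quantum algorithm framework for discrete probability distributions with applications to R\'enyi entropy estimation}, IEEE Trans. Inf. Theory 70 (2024), arXiv:2212.01571.
\bibitem{Xiong} Z.~Xiong, \emph{A new quantum algorithm framework for integer order entropy estimation}, arXiv:2611.25964.
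\bibitem{XGWL} Z.~Xiong, C.~Gao, Q.~Wang, and L.~Li, \emph{Towards quantum query-optimal R\'enyi entropy estimation}, arXiv:2610.19936.
\bibitem{Zhandry} M.~Zhandry, \emph{How to record quantum queries, and applications to quantum indifferentiability}, CRYPTO 2019.
\end{thebibliography}

\end{document}
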